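# Without Gradient Conflict, Bilateral Sharpness-Aware Minimization Flattens the Smallest Nonzero Hessian Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilateral Sharpness-Aware Minimization (BSAM) adds a descent perturbation to the ascent perturbation of SAM. It shrinks the descent radius with the learning rate to prevent "gradient conflict". We ask when this works, and which sharpness BSAM then reduces. Let $\lambda_1$ and $\lambda_n$ be the largest and smallest nonzero Hessian eigenvalues on a manifold of minima, and let $k$ be the ratio of the descent radius to the ascent radius, divided by the learning rate. For full-batch BSAM with small parameters and vanishing noise, we prove that conflict has the sharp threshold $k^*=\lambda_1(\lambda_1+\lambda_n)/(2\lambda_n)$. Below it, no conflict occurs and BSAM follows the gradient flow of $\lambda_n$, which can lead to the sharpest minimum. Above it, conflict occurs, and BSAM follows the gradient flow of $\lambda_1$ from an open set of initializations. Once $k\ge32k^*$, this holds from every initialization attracted to the manifold. With a fixed radius ratio $s$, BSAM moves at $1-s$ times the velocity of SAM, so equal radii cancel the leading-order flattening.

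## I. Introduction

Over-parameterized networks have many minima, and the optimizer selects among them. For Sharpness-Aware Minimization (SAM) [2], the selection is understood for small learning rates and radii. Full-batch SAM drifts along the minima so as to lower the top Hessian eigenvalue [3], [4].

Deng, Pang, Zhang and Huang [1] proposed BSAM to lower this eigenvalue further. BSAM evaluates gradients on both sides of the current weights, rescales them to equal length and adds their difference to the update. Late in training, the gradient on the descent side can turn against the current gradient. This is the Gradient Conflict Problem of [1], which is treated there by making the descent radius proportional to the learning rate.

However, the analysis in [1] concerns stationarity and does not say which minimum is selected. We show that removing the conflict changes the answer. When the two perturbed gradients point the same way, rescaling cancels their common part. What remains rotates the gradient toward the flattest direction transverse to the minima, and BSAM then reduces the curvature of that direction.

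Our contributions are the following:

- We find the exact radius schedule at which gradient conflict sets in. Below it, BSAM descends the smallest nonzero Hessian eigenvalue from every initialization attracted to the manifold.
- We show that, far enough above the threshold, BSAM follows the top-eigenvalue flow of SAM with the factor $1-s$. The descent perturbation slows, stops or reverses this flow.

## II. Related Works

### A. Background of BSAM

Write $\rho^{\max}=\rho$ and $\rho^{\min}=s\rho$ for the two radii, $\eta$ for the learning rate, and $k=s/\eta$. With $g=\nabla L(w)$ and $\hat g=g/\|g\|$, BSAM computes

$$g^{\max}=\nabla L(w+\rho\hat g),\qquad g^{\min}=\nabla L(w-s\rho\hat g),\tag{1}$$

and moves to

$$w'=w-\eta(g+\rho b),\qquad \rho b=g^{\max}-\|g^{\max}\|\frac{g^{\min}}{\|g^{\min}\|}.\tag{2}$$

A prime denotes the next iterate. If $g^{\min}=0$, we take its direction to be $\hat g$. A step has a *gradient conflict* if $\langle g,g^{\min}\rangle<0$.

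Vectors $x,y$ of equal length satisfy $\langle x,x-y\rangle=\frac12\|x-y\|^2=-\langle y,x-y\rangle$. Hence

$$\langle g^{\max},b\rangle=\tfrac\rho2\|b\|^2,\qquad \langle g^{\min},b\rangle\le0.\tag{3}$$

We also use the bound $\rho\|b\|\le2\|g^{\max}-g^{\min}\|$ of [1], which gives $b=O(1)$.

### B. The Implicit Bias of SAM and Its Variants

The closest work falls into two groups.

The first identifies the sharpness that SAM reduces. Bartlett et al. [3] proved that SAM on a quadratic approaches a two-cycle along the top eigenvector. Appendix D adapts their potential function. Wen et al. [4] proved that SAM tracks the flow $\dot Z=-\frac12\nabla\lambda_1$ on a manifold of minima, and we adopt their setting. They also showed that minimizers of the ascent-direction loss $L(w+\rho\hat g)$ favor a small $\lambda_n$, a bias that SAM itself does not have. Later variants steer SAM with an estimate of the top eigenvector [8], [9].

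The second concerns the edge of stability. Arora et al. [5] derived a sharpness-reducing flow for normalized gradient descent, and we borrow their device of injecting a small noise. Damian et al. [6] described how an unstable mode can restore its own stability. Long and Bartlett [7] showed that the stability edge of SAM depends on the gradient norm. A feedback of this kind appears in Appendix B.

None of these works treats the update (2). To our knowledge, its conflict threshold and its limiting flows have not been determined before.

## III. Method

### A. The Rescaled Update

Let $\Gamma$ be a manifold of minima of codimension $n$, with precise hypotheses given in Section III-C. For $w$ near $\Gamma$, let $z$ be the nearest point of $\Gamma$. Let $H=\nabla^2L(z)$ have nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and unit eigenvectors $v_j$. A subscript $j$ on a vector denotes its component along $v_j$. Define

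$$X=\frac{w-z}{\eta\rho},\qquad G=HX,\qquad R=\|G\|,\qquad u=\frac GR,\qquad p=1-u_n^2,\tag{4}$$

$$h^+=(\eta R+H)u,\qquad h^-=(R-kH)u,\qquad \Sigma=\frac{\|h^+\|}{\|h^-\|},\qquad \theta_j=\frac{R-k\lambda_j}{\lambda_j+\eta R}.\tag{5}$$

For a quadratic loss, $g=\eta\rho G$, $g^{\max}=\rho h^+$ and $g^{\min}=\eta\rho h^-$. One step then multiplies $G_j$ by

$$m_j=1-\eta\lambda_j-\frac{\lambda_j(\lambda_j+\eta R)}{R}\,(1-\Sigma\theta_j).\tag{6}$$

Throughout, $c$ and $C$ denote positive constants that may change between occurrences.

### B. The Critical Ratio

In this subsection $k$ is fixed, $\eta$ is small, $c\le R\le C$ and $h^-\ne0$.

**The correction amplifies the bottom mode above a level $R_c$:** We have $\Sigma^{-2}=\sum_j\omega_j\theta_j^2$, where the weights $\omega_j=(h_j^+)^2/\|h^+\|^2\ge cu_j^2$ sum to one. The numbers $\theta_j=R/\lambda_j-k+O(\eta)$ are nondecreasing in $j$, and

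$$\theta_1+\theta_n=(R-R_c)\Big(\frac1{\lambda_1}+\frac1{\lambda_n}\Big)+O(\eta),\qquad R_c=\frac{2k\lambda_1\lambda_n}{\lambda_1+\lambda_n}.\tag{7}$$

Suppose $\lambda_1$ and $\lambda_n$ are simple. If $R\ge R_c+c$, then $\theta_n^2$ exceeds every other $\theta_j^2$ by a constant. If $R\le R_c-c$, then $\theta_1^2$ does. Therefore

$$R\ge R_c+c\quad\Longrightarrow\quad \Sigma\theta_n\ge1+cp\ \text{ and }\ m_n\ge1-\eta\lambda_n+cp,\tag{8}$$

$$R\le R_c-c\quad\Longrightarrow\quad -\Sigma\theta_1\ge1+c(1-u_1^2).\tag{9}$$

**The top mode becomes unstable below a level $R_*$:** If $R\ge k\lambda_n+c$ and $|u_n|\ge c$, then $\Sigma=\lambda_n/(R-k\lambda_n)+O(p+\eta)$. Substituting in (6) gives

$$m_j=1-\frac{\lambda_j(\lambda_j-\lambda_n)}{R-k\lambda_n}+O(p+\eta).\tag{10}$$

With $R_*=k\lambda_n+\frac12\lambda_1(\lambda_1-\lambda_n)$, the leading term of $m_1$ equals $-1+2(R-R_*)/(R-k\lambda_n)$.

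**The order of the two levels decides the outcome:** A gradient aligned with $v_n$ decays slowly until $R$ passes $R_*$. The top mode then grows, and so does $p$. If $R_*>R_c$, then (8) pushes $R$ back up and the alignment survives. A direct calculation gives

$$R_*-R_c=\frac{\lambda_1(\lambda_1-\lambda_n)}2\Big(1-\frac k{k^*}\Big),\qquad R_c=\frac{k}{k^*}\lambda_1^2,\qquad k^*=\frac{\lambda_1(\lambda_1+\lambda_n)}{2\lambda_n}.\tag{11}$$

Note that $k^*>\lambda_1$ and $R_c\ge k\lambda_n$.

### C. Limiting Flow Analysis

We analyze the iteration

$$w_{t+1}=w_t-\eta\,(g_t+\rho b_t+\rho\nu\xi_t),\tag{12}$$

where the $\xi_t$ are independent and uniform on the unit ball. The noise keeps the iterates off invariant subspaces.

**Assumption 1 (Manifold of minima).** The loss $L:\mathbb R^D\to\mathbb R$ is smooth, and $\Gamma$ is a smooth embedded submanifold of codimension $n\ge2$ consisting of local minima. On $\Gamma$, the Hessian has rank $n$, and $\lambda_1$ and $\lambda_n$ are simple.

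**Assumption 2 (Initialization).** The point $w_0\notin\Gamma$ is fixed, and the gradient flow of $L$ from $w_0$ converges to $\bar z\in\Gamma$.

**Assumption 3 (Scaling).** We have $\eta\to0$, $\nu=o(\eta)$, $\rho=o(\nu)$ and $\eta\log(1/\rho)\to0$. Either $k\ge0$ is fixed (scheduled radius), or $s>0$ is fixed (fixed ratio).

For example, $\nu=\eta^2$ and $\rho=\eta^3$ are allowed. Put $s_0=\lim s$, so that $s_0=0$ for a scheduled radius. We write "w.h.p." for "with probability tending to one" and $\nabla_\Gamma$ for the gradient along $\Gamma$. BSAM *follows* a curve $Z:[0,T]\to\Gamma$ if, for every $\tau_0>0$,

$$\sup_{\tau_0\le\tau\le T}\big\|w_{\lfloor\tau/(\eta\rho^2)\rfloor}-Z(\tau)\big\|\to0\quad\text{in probability}.$$

Assumptions 1–3 are in force in the following theorems.

**Theorem 1 (Below the threshold).** *Fix $k$, and let $Z:[0,T]\to\Gamma$ solve*

$$\dot Z=-\tfrac12\nabla_\Gamma\lambda_n(Z),\qquad Z(0)=\bar z.$$

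*If $k<k^*$ along $Z$, then BSAM follows $Z$. Moreover, w.h.p. no step $t\le T/(\eta\rho^2)$ has a gradient conflict.*

**Theorem 2 (The threshold is sharp).** *Fix $k>k^*(\bar z)$. Then w.h.p. a gradient conflict occurs within the first $O(\eta^{-1}\log(1/\rho))$ steps.*

**Theorem 3 (Above the threshold).** *Let $Z:[0,T]\to\Gamma$ solve*

$$\dot Z=-\tfrac{1-s_0}2\nabla_\Gamma\lambda_1(Z),\qquad Z(0)=\bar z.$$

*Suppose either that $s$ is fixed, or that $k$ is fixed with $k>k^*$ along $Z$ and $k\ge32k^*(\bar z)$. Then BSAM follows $Z$, and w.h.p. every step $t\le T/(\eta\rho^2)$ after the first $O(\eta^{-1}\log(1/\rho))$ has a gradient conflict.*

*The condition $k\ge32k^*(\bar z)$ can be dropped if Assumption 2 is replaced by $w_0=\bar z+\eta\rho X_0$, with $X_0$ in a sufficiently small fixed neighborhood of $\pm\lambda_1v_1$.*

The proofs are given in Appendices A–D.

**Remark:** Theorems 1 and 2 locate the conflict threshold exactly. For $k^*<k<32k^*$, the top-eigenvalue flow is proved only from initializations near its two-cycle. The results concern full-batch gradients with injected noise, a constant small learning rate and no momentum. They therefore do not contradict the experiments of [1]. For $s=1$, they leave open motion on longer time scales.

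## IV. Worked Examples

### A. Parameter Studies

| Descent radius | Conflict | Motion along $\Gamma$ |
|---|---|---|
| Scheduled, $k<k^*$ | never | descends $\lambda_n$ |
| Scheduled, $k\ge32k^*$ | persistent | same as SAM |
| Fixed, $\rho^{\min}<\rho^{\max}$ | persistent | descends $\lambda_1$ more slowly than SAM |
| Fixed, $\rho^{\min}=\rho^{\max}$ | persistent | none at this order |
| Fixed, $\rho^{\min}>\rho^{\max}$ | persistent | ascends $\lambda_1$ |

The CIFAR experiments of [1] start with equal radii and decay $\rho^{\min}$ to zero. If the learning rate decays from $\eta^{\max}$ to zero, then $k=1/\eta^{\max}$ throughout. Our fixed-$k$ limit corresponds to freezing this schedule at a late time. The condition $k<k^*$ becomes

$$\eta^{\max}\lambda_1\,(1+\lambda_1/\lambda_n)>2.$$

For given $\eta^{\max}\lambda_1$, it holds at every sufficiently ill-conditioned minimum.

### B. Application to a Valley of Minima

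Take $k=20$, which corresponds to the value $\eta^{\max}=0.05$ used in [1]. Following the form of a toy model in [4], let

$$L(\phi,x,y)=\tfrac12(12+2\cos\phi)\,x^2+\tfrac12(2-\cos\phi)\,y^2.$$

Here $\Gamma=\{x=y=0\}$ and $k^*\ge65/3>20$ everywhere. By Theorem 1, BSAM follows $\dot\phi=-\frac12\sin\phi$. From $0<|\phi|<\pi$, this flow tends to $\phi=0$, where both $\lambda_1$ and the Hessian trace are largest. The flow of SAM, $\dot\phi=\sin\phi$, tends to $\pm\pi$, where both are smallest.

On $\Gamma$, the bilateral sharpness of [1] equals $\frac12\rho^2\lambda_1+O(\rho^3)$. In this example, BSAM thus maximizes the leading term of the quantity it was designed to minimize.

## V. Conclusions

The radius scheduler of BSAM prevents gradient conflict below the ratio $k^*$ and fails to do so above it. When it succeeds, the implicit regularizer is the smallest nonzero Hessian eigenvalue. The top-eigenvalue flow is recovered in a regime where every late step has a conflict. The global dynamics for $k^*<k<32k^*$ and the effects of mini-batches and momentum remain open.

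## Appendix A. Auxiliary Lemmas

Let $K\subset\Gamma$ be a compact neighborhood of $Z([0,T])$, or of $\bar z$ for Theorem 2, on which the strict inequality between $k$ and $k^*$ persists. After the iterates have approached $\bar z$, all statements apply until $z_t$ leaves $K$ or $t$ exceeds $T/(\eta\rho^2)$. The constants in one-step estimates do not depend on $\eta,\rho,\nu$ or on the small auxiliary numbers $\epsilon,\epsilon_1$, which are fixed before $\eta\to0$. Since the noise has a density, $R>0$ almost surely.

**Lemma 1 (Approach).** *There are constants $A_0,C_0$ with the following property. For fixed $A\ge A_0$, the first time $t_A$ with $\|g\|\le A\eta\rho$ is $O(\eta^{-1}\log(1/\rho))$. Moreover, $z_{t_A}\to\bar z$, $R_{t_A}\ge A-C_0$, and $R_t\le A+C_0$ for $t\ge t_A$.*

*Proof.* Put $\Delta=w'-w$ and $\tilde H=\nabla^2L(w)$. Near $K$, the vector $\hat g$ is almost normal to $\Gamma$, so $\langle\hat g,\tilde H\hat g\rangle\ge c$. Since $g^{\max}-g^{\min}=(1+s)\rho\tilde H\hat g+O(\rho^2)$, Eq. (3) gives $\langle\tilde H\hat g,b\rangle\ge c\|b\|^2-C\rho$. We also have

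$$g'=g+\tilde H\Delta+O(\|\Delta\|^2),\qquad \|g'\|\le\|g\|+\langle\hat g,g'-g\rangle+\frac{\|g'-g\|^2}{2\|g\|}.$$

For $\|g\|\ge\eta\rho$, these estimates yield

$$\|g'\|\le(1-c\eta)\|g\|-\eta\rho\|b\|^2\Big(c-\frac{C\eta\rho}{\|g\|}\Big)+C\eta\rho\nu.$$

As $\nu=o(\eta)$, we get $\|g'\|\le(1-c\eta)\|g\|$ whenever $\|g\|\ge A_0\eta\rho$, for a suitable $A_0$.

Each step differs from gradient descent by $O(\eta\rho)$. The iterates therefore track the gradient flow, on which $g\ne0$, to within $\epsilon$ of $\bar z$ in $O_\epsilon(1/\eta)$ steps. From there, the contraction gives the bound on $t_A$. It also bounds the distance travelled until $t_A$ by $C\epsilon+C\rho\log(1/\rho)$. Since $\epsilon$ is arbitrary, $z_{t_A}\to\bar z$.

The bounds on $R$ follow from the contraction, from $\|g'-g\|\le C\eta(\|g\|+\rho)$, and from $\|g\|=\eta\rho R\,(1+O(\|w-z\|))$. ∎

Let $P$ be the tangent projection at $z$, and let $Q(y)=\frac12P\nabla^3L(z)[y,y]$. Call a state *regular* if $\|h^-\|\ge c(1+k)$.

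**Lemma 2 (One step).** *If $R\le C$, then $z'-z=O(\eta\rho)$ and*

$$X'=X-\eta G-(I-P)(b+\nu\xi)+O(\rho),\tag{13}$$

$$g^{\max}/\rho=h^++O(\rho),\qquad g^{\min}/(\eta\rho)=h^-+O(\rho(1+k)),\tag{14}$$

$$R'^2\le(1-\eta\lambda_n)R^2+(\lambda_1^2-R)\|b\|^2+C(\eta\|b\|+\nu).\tag{15}$$

*At a regular state, we also have $b=h^+-\Sigma h^-+O(\rho)$ and*

$$G_j'=m_jG_j-\nu\lambda_j\xi_j+O(\rho),\tag{16}$$

$$z'=z-\eta\rho^2\big[(1-s)Q(u)+O(\eta)\big]-\eta\rho\nu P\xi.\tag{17}$$

Eq. (16) uses the eigenbasis at $z$. Passing to the basis at $z'$ changes $G_1'$ and $G_n'$ by $O(\eta\rho)$, because $v_1$ and $v_n$ are locally smooth.

*Proof.* Let $\pi$ be the nearest-point projection. Taylor expansion gives

$$\nabla L(z+y)=Hy+O(\|y\|^2),\qquad P\nabla L(z+y)=Q(y)+O(\|y\|^3),$$

$$\pi(z+y)=z+Py+O(\|Py\|\,\|y\|).$$

The last formula uses $\pi(z+y)=z$ for small normal $y$. We have $\Delta=O(\eta\rho)$, $\hat g=u+O(\eta\rho)$ and $\eta(1+k)\le C$. This proves (13) and (14), and at regular states the formula for $b$ and (16).

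For (15), square $G'=(I-\eta H)G-Hb+O(\nu)$. Then use $\langle Hu,b\rangle=\frac12\|b\|^2+O(\eta\|b\|)$, which follows from (3) and (14).

For (17), the tangential components are

$$Pg=O(\eta^2\rho^2),\qquad Pg^{\max}=\rho^2[Q(u)+O(\eta)],$$

$$Pg^{\min}=\eta^2\rho^2\big[k^2Q(u)+O(1+k)+O(\rho(1+k)^2)\big].$$

At a regular state, $\|g^{\max}\|/\|g^{\min}\|=(1+O(\rho))\Sigma/\eta$ and $\Sigma\le C/(1+k)$. Hence

$$P(g+\rho b)=\rho^2[(1-sk\Sigma)Q(u)+O(\eta)].$$

If $k$ is fixed, then $s=O(\eta)$. If $s$ is fixed, then $k\Sigma=1+O(\eta)$. In both cases $sk\Sigma=s+O(\eta)$. Finally, $\|P\Delta\|\le C\eta\rho\nu$, so the remainder in the expansion of $\pi$ is $O(\eta^2\rho^2\nu)$. ∎

Since $\|b\|\le2\lambda_1+o(1)$, Eq. (15) implies, for each fixed $\epsilon>0$,

$$R'\le\begin{cases}R-c\eta,&R\ge\lambda_1^2+\epsilon,\\ R+o(1),&R\ge\lambda_1^2,\\ 2\lambda_1^2-R+o(1),&R\le\lambda_1^2.\end{cases}\tag{18}$$

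The first line uses $C\eta\|b\|-\epsilon\|b\|^2\le C\eta^2/\epsilon$.

**Lemma 3 (Alignment determines the flow).** *Let $j\in\{1,n\}$. Suppose that for every small $\epsilon>0$, w.h.p. there is a time $t_1=O_\epsilon(\eta^{-1}\log(1/\rho))$ with $z_{t_1}=\bar z+o(1)$, after which the state is regular, $R\le C$ and $1-u_j^2\le C\epsilon$. Then BSAM follows the solution of $\dot Z=-\frac{1-s_0}2\nabla_\Gamma\lambda_j(Z)$, $Z(0)=\bar z$.*

*Proof.* The derivative formula for a simple eigenvalue gives $Q(v_j)=\frac12\nabla_\Gamma\lambda_j$. Thus $Q(u)=\frac12\nabla_\Gamma\lambda_j+O(\sqrt\epsilon)$. The noise terms in (17) are martingale differences with total variance $O(\eta\nu^2)$, so their partial sums tend to zero uniformly in probability by Doob's inequality. Gronwall's inequality gives $\|z_t-Z(\eta\rho^2t)\|\le C\sqrt\epsilon+o(1)$ for $t\ge t_1$. In particular, $z_t$ does not leave $K$. Since $w_t-z_t=O(\eta\rho)$ and $\epsilon$ is arbitrary, the claim follows. ∎

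**Lemma 4 (Unstable states do not last).** *Let $Y_t\ge0$ and the events $E_t$ be determined by the history up to time $t$. Suppose that, for a fixed $\gamma>0$, the following hold on $E_t$:*

- *$Y_t\le C$ and $Y_{t+1}\ge(1+\gamma)Y_t-C\nu$;*
- *$Y_{t+1}\ge Y_t+\gamma\nu$ with conditional probability at least $\gamma$.*

*Then for every fixed $a>0$, w.h.p. $E_t$ never holds for $a/\eta$ consecutive steps.*

*Proof.* Let $q=\lceil2C/\gamma^2\rceil$. Once $Y\ge q\gamma\nu$, it grows by a factor $1+\gamma/2$ per step, and the run ends within $O(\log(1/\nu))=o(1/\eta)$ steps. Each block of $q$ steps reaches this level or ends the run with conditional probability at least $\gamma^q$. A run from a given time therefore lasts $a/\eta$ steps with probability at most $e^{-a'/\eta}$, for some fixed $a'>0$. A union bound over the $O(\eta^{-1}\rho^{-2})$ starting times finishes the proof, since $\eta\log(1/\rho)\to0$. ∎

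By (16), Lemma 4 applies to $Y=|G_j|$, $j\in\{1,n\}$, on regular states where $|m_j|-1$ is bounded below by a positive constant. Indeed, with probability at least $c$, the number $-\xi_j$ has the sign of $m_jG_j$ and has size at least $1/2$.

## Appendix B. Proof of Theorem 1

**Step 1: The bottom mode becomes large.** Put $A_1=\max_K(3k\lambda_1+2R_*+2)$. Choose $A\ge A_0+C_0$ so that $\lambda_n(A-C_0)^2\ge4\lambda_1A_1^2$ on $K$. Let $U=X^\top HX$, so that $\lambda_nU\le R^2\le\lambda_1U$.

If $R\ge A_1$, then $\|h^-\|\ge2k\lambda_1+2$. The state is thus regular, and $1/\Sigma\ge k$. Since $(1+s)G=kh^++h^-$, the equal-length identity behind (3) gives

$$(1+s)\langle G,h^+-\Sigma h^-\rangle=\tfrac12(k-1/\Sigma)\,\|h^+-\Sigma h^-\|^2\le0.$$

By (13) and the convexity of $U$, it follows that $U'\ge U-C\eta$. At time $t_A$ we have $\lambda_nU\ge4A_1^2$, so $R\ge A_1$ for the next $c/\eta$ steps.

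On these steps, $|u_n|<1/2$ implies $m_n\ge1+c$ by (8). By Lemma 4, w.h.p. one of them, say $t_1$, has $|u_n|\ge1/2$ and hence $|G_n|\ge A_1/2$.

**Step 2: The bottom mode stays large.** Fix a small $\epsilon\le\frac12\min_K(R_*-R_c)$, which is possible by (11). Put $B=|G_n|-R_*+\epsilon$, so that $B_{t_1}\ge1$.

When $B\ge0$, we have $R\ge R_c+c\ge k\lambda_n+c$ and $|u_n|\ge c$. The state is then regular, and (8) and (10) apply. We obtain

$$B'\ge B+cp-C\eta,\qquad R-R_*=B-\epsilon+O(p).\tag{19}$$

Suppose $B$ becomes negative after $t_1$, and let $0<\epsilon_1\ll\epsilon$. Since $B$ loses at most $C\eta$ per step, there must first be $c\epsilon_1/\eta$ consecutive steps with $B,B'\in[0,\epsilon_1]$. On these steps (19) forces $p\le C\epsilon_1$. Then (10) gives

$$m_1\le-1-c\epsilon+C\epsilon_1,$$

which is a fixed amount below $-1$ when $\epsilon_1$ is small enough. Lemma 4 excludes such a run. Thus w.h.p. $B\ge0$ at all times after $t_1$.

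**Step 3: Alignment.** Let $Y=\|G-G_nv_n\|=R\sqrt p$. For $j<n$, the leading term of (10) lies between that of $m_1$ and $1-c$. Since $B$ is bounded, (16) and (19) give

$$Y'\le(1+C\epsilon+Cp-cB)\,Y+C\nu.\tag{20}$$

Each step with $Y^2>\epsilon$ raises $B$ by at least $c\epsilon$. Hence $Y^2\le\epsilon$ at a first time $t_2\in[t_1,t_1+C/\epsilon]$, and $|G_n|\ge A_1/2$ between $t_1$ and $t_2$.

Consider a later maximal stretch of steps with $Y^2>\epsilon$. By (20), it starts with $Y^2\le(1+C\epsilon)\epsilon$. After $i$ of its steps, $B\ge c\epsilon i$. As long as $Y^2\le2\epsilon$, we therefore have $Y'\le(1+C\epsilon-c\epsilon i)Y$. Every partial product of these factors is at most

$$\exp\Big(\epsilon\sum_{i\ge0}\max\{C-ci,0\}\Big)=1+O(\epsilon).$$

For small $\epsilon$, the level $Y^2=2\epsilon$ is never reached. So $p\le C\epsilon$ after $t_2$. As $t_2-t_A=O(1/\eta)$, we also have $z_{t_2}=\bar z+o(1)$. Lemma 3 with $j=n$ gives the flow.

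**Step 4: No conflict.** Before $t_A$, we have $\langle\hat g,g^{\min}\rangle\ge\|g\|-Ck\eta\rho$, where $C$ is a local Lipschitz constant of $\nabla L$. This is positive if $A$ was chosen large enough. Afterwards, (14) gives

$$\langle\hat g,g^{\min}\rangle/(\eta\rho)=R-k\,u^\top Hu+O(\rho(1+k)).\tag{21}$$

Until $t_2$ this is positive, because $R\ge A_1/2\ge k\lambda_1+1$. After $t_2$ it is at least $R_*-k\lambda_n-C\epsilon>0$. ∎

## Appendix C. Proof of Theorem 2

Fix a small $\epsilon$ and a large constant $N$. Suppose the $N/\eta$ steps after $t_{A_0}$ have no conflict. On these steps $z=\bar z+o(1)$, and (21) gives

$$u^\top Hu\le R/k+o(1).\tag{22}$$

In particular, $R\ge c$.

We first bound $R$ from above. Let $\alpha$ be the angle between $u$ and $Hu$. The Kantorovich inequality states that $\cos\alpha\ge2\sqrt{\lambda_1\lambda_n}/(\lambda_1+\lambda_n)$, so $1+\sin\alpha\le2\lambda_1/(\lambda_1+\lambda_n)$. Without conflict, the angle between $g^{\max}$ and $g^{\min}$ is at most $\pi/2+\alpha+o(1)$. Also, (22) and $k>k^*$ give

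$$\|Hu\|^2\le\lambda_1u^\top Hu\le\frac{2\lambda_nR}{\lambda_1+\lambda_n}+o(1).$$

Consequently,

$$\|b\|^2\le2\|Hu\|^2(1+\sin\alpha)+o(1)\le\frac{8\lambda_1\lambda_nR}{(\lambda_1+\lambda_n)^2}+o(1)\le2R+o(1).$$

For $R\le\lambda_1^2$, Eq. (15) now yields $R'^2\le2R\lambda_1^2-R^2+o(1)\le\lambda_1^4+o(1)$. Together with (18), this shows that $R\le\lambda_1^2+2\epsilon$ after $C/\eta$ steps and for the rest of the run.

On the rest of the run, $R\le R_c-c$ by (11). Since $k>\lambda_1$, Eq. (22) gives $u^\top Hu\le\lambda_1-c$, and so $1-u_1^2\ge c$. When $h^-\neq0$, Eqs. (6) and (9) then give

$$m_1\le1-(2+c)\lambda_1^2/R\le-1-c.$$

These states need not be regular, so we check the hypotheses of Lemma 4 for $Y=|G_1|$ directly. By (13),

$$G_1'=(1-\eta\lambda_1)G_1-\lambda_1b_1-\nu\lambda_1\xi_1+O(\rho),$$

and $b_1$ is determined by the current state. There are two cases.

- If $|u_1|<\sqrt{\rho\nu}$, then $Y=o(\nu)$, and the noise term alone gives the hypotheses.
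- If $|u_1|\ge\sqrt{\rho\nu}$, then $|h_1^\pm|\ge c|u_1|\gg\rho$. The terms $h_1^+$ and $-\Sigma h_1^-$ have the same sign, so (14) gives $b_1=(1+o(1))(h_1^+-\Sigma h_1^-)$. The multiplier of $G_1$ is therefore still at most $-1-c$.

For $N$ large, the rest of the run is longer than $1/\eta$. By Lemma 4, its probability tends to zero. ∎

## Appendix D. Proof of Theorem 3

The estimates below are uniform as $k\to\infty$, so they also cover fixed $s$.

**Step 1: The top two-cycle is stable for $k>k^*$.** Let $Y=\|G-G_1v_1\|$, and suppose $G$ is close to $\pm\lambda_1^2v_1$. Since $k>\lambda_1$, the state is regular, and it has a conflict by (21). At $G=\pm\lambda_1^2v_1$ and $\eta=0$, Eq. (6) becomes

$$m_j=1-\frac{\lambda_j\,[(2k-\lambda_1)\lambda_j-\lambda_1^2]}{\lambda_1^2(k-\lambda_1)}.$$

The fraction is positive at $\lambda_j=\lambda_n$ exactly when $k>k^*$. It then increases with $\lambda_j$ and equals $2$ at $\lambda_1$. By continuity in $(\eta,1/k,G,z)$, we have $|m_j|\le1-c$ for all $j>1$ in a fixed neighborhood.

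In this neighborhood $\Sigma\theta_1=-1+O(Y^2)$, so

$$|G_1'|=2\lambda_1^2-(1-3\eta\lambda_1)|G_1|+O(Y^2+\nu).$$

Let $V$ be the distance of $|G_1|$ from $2\lambda_1^2/(2-3\eta\lambda_1)$. Then

$$Y'\le(1-c)Y+C\nu,\qquad V'\le(1-c\eta)V+CY^2+C\nu.$$

Suppose $Y,V\le\epsilon_1$ at some time, with $\epsilon_1$ small. By induction, $i$ steps later we have

$$Y\le(1-c)^i\epsilon_1+C\nu,\qquad V\le\epsilon_1+C\epsilon_1^2+C\nu/\eta.$$

The state thus stays in the neighborhood and aligns with $v_1$. Lemma 3 proves the last assertion of the theorem. It remains to show that this neighborhood is reached when $k\ge32k^*(\bar z)$.

**Step 2: A potential.** We work during the $O_\epsilon(1/\eta)$ steps after $t_{A_0}$, when $z=\bar z+o(1)$. By (18), after $C/\eta$ steps we always have $R\le2\lambda_1^2+o(1)$. The hypothesis gives $k\lambda_n>16\lambda_1^2$, so $\chi:=R/k\le\lambda_n/8$ and the state is regular.

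Let $\mathsf E$ and $\operatorname{Var}$ denote mean and variance over $j$ with weights $u_j^2$. Put

$$\mu=\|Hu\|,\qquad W=\|Hu-\mu u\|,\qquad e=Hu-\chi u,\qquad f=\frac{\mu e}{\|e\|}-Hu.$$

Then $W^2=2\mu(\mu-\mathsf E\lambda)$, $h^-=-ke$ and $\|e\|\le\mu(1-\chi/\lambda_1)$. Also $\|h^+\|=\mu+\eta R+O(\eta W)$, $e/\|e\|=u+O(W)$ and $f=O(W)$. Hence (13) reads

$$X'=\bar X+O(\eta W+\nu),\qquad \bar X=X-3\eta G-2Hu-f.$$

Following [3], define

$$J(X)=\tfrac12X^\top\big(I-\tfrac32\eta H\big)X-\|HX\|.$$

Put $\delta=-(X+\bar X)=f-2\nabla J(X)$ and $S=\|H\bar X\|+\langle H\bar X,u\rangle$. Since $J$ is even, $J(\bar X)=J(X+\delta)$. Expanding gives the exact identity

$$J(\bar X)-J(X)=\tfrac12\langle f,\delta\rangle-S-\tfrac34\eta\,\delta^\top H\delta.\tag{23}$$

Because $\|Hu+f\|=\|Hu\|$, we have $\frac12\langle f,\delta\rangle=F+O(\eta W)$, where

$$F=-\langle f,X\rangle=R\Big[1-\frac{\mu(1-\chi\mathsf E\lambda^{-1})}{\|e\|}\Big].$$

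The components of $H\bar X$ are $(R-\psi_j-3\eta R\lambda_j)u_j$, where

$$\psi_j=\lambda_j^2+\frac\mu{\|e\|}\lambda_j(\lambda_j-\chi).$$

We claim that $S-F\ge cW^2$.

*Case $R\ge\frac94\mu^2$.* By Cauchy–Schwarz, $\mathsf E\psi\le2\mu^2$. Thus $S\ge2\langle H\bar X,u\rangle\ge2R/9-C\eta$. On the other hand, $F\le R\chi/\lambda_n\le R/8$. The claim follows because $W$ is bounded.

*Case $R<\frac94\mu^2$.* From $\|e\|^2=(\mu-\chi)^2+\chi W^2/\mu$ we get

$$\tfrac78\mu\le\|e\|\le\mu-\chi+\frac{4\chi W^2}{7\mu\lambda_n}.$$

We also have

$$\mu^2\mathsf E\lambda^{-1}-\mu=\mathsf E\frac{(\lambda-\mu)^2}{\lambda}+\frac{W^2}{2\mu}\le\frac{3W^2}{2\lambda_n}.$$

Using $\chi=R/k$ and $k\lambda_n>16\lambda_1^2$, we conclude that

$$F\le\frac87\Big(\frac47+\frac32\Big)\frac{R^2W^2}{k\lambda_n\mu^2}\le\frac34\,\frac{\mu^2W^2}{\lambda_1^2}.$$

As a function of $\lambda_j^2$, the number $\psi_j$ has slope at least $31/16$. Since $\operatorname{Var}(\lambda^2)=\mathsf E(\lambda^2-\mu^2)^2\ge\mu^2W^2$, this gives $\operatorname{Var}\psi\ge\frac{15}4\mu^2W^2$.

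Every nonzero vector $y$ satisfies $\|y\|+\langle y,u\rangle\ge\|y_\perp\|^2/(2\|y\|)$, where $y_\perp$ is its part orthogonal to $u$. For $y=H\bar X$, we have $\|y_\perp\|=\sqrt{\operatorname{Var}\psi}+O(\eta W)$ and $\|y\|\le2\lambda_1^2+o(1)$. Thus $S\ge\frac9{10}\mu^2W^2/\lambda_1^2$, which proves the claim.

Inserting the claim in (23), and absorbing the $O(\eta W)$ terms by Young's inequality, we obtain

$$J'\le J-cW^2-c\eta\|\delta\|^2+o(\eta).\tag{24}$$

**Step 3: Reaching the cycle.** Fix a small $\epsilon$, and sum (24) over $\lceil\epsilon^{-3}\rceil$ blocks of $2\lceil1/\eta\rceil$ steps. Since $J$ is bounded, some block satisfies $\sum(W^2+\eta\|\delta\|^2)\le\epsilon^2$. Throughout this block $W\le\epsilon$. So $\mu$ is within $\epsilon$ of an eigenvalue, and

$$J=-\frac{R(2\mu^2-R)}{2\mu^2}+O(\epsilon),\qquad G'=(R-2\mu^2)u+O(\epsilon).\tag{25}$$

Some step in the first half of the block has $\|\delta\|\le\epsilon$. Since $\delta=2(\mu-R/\mu)u+O(\epsilon)$, this step has $R=\mu^2+O(\epsilon)$. If also $|\mu-\lambda_1|\le\epsilon$, then $G=\pm\lambda_1^2v_1+O(\epsilon)$, and Step 1 applies.

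Otherwise $\mu\le\lambda_2+\epsilon$ at this step. By (24) and (25), $J\le-\lambda_n^2/4$ for the rest of the block. This forces $c\le R\le2\mu^2-c$, so $u'=-u+O(\epsilon)$ and $\mu'=\mu+O(\epsilon)$. Thus $\mu$ cannot cross the gap between $\lambda_2$ and $\lambda_1$, and $\mu\le\lambda_2+\epsilon$ for at least $1/\eta$ steps.

The bound $\|e\|\le\mu(1-\chi/\lambda_1)$ gives $\psi_1\ge2\lambda_1^2$. On these steps we therefore have $R'\ge c$ and

$$|m_1|R\ge2\lambda_1^2-R-C\eta\ge R'+2(\lambda_1^2-\lambda_2^2)-C\epsilon\ge R'+c.$$

By (16), $R'u_1'=m_1Ru_1-\nu\lambda_1\xi_1+O(\rho)$. Lemma 4 applies to $|u_1|$ and excludes this alternative w.h.p. The neighborhood of Step 1 is thus reached within $O(1/\eta)$ steps after $t_{A_0}$, and Lemma 3 completes the proof. ∎
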